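# Slow Convergence of Interacting Bayesian Filters: Word-of-Mouth Social Learning on Acyclic Networks with Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study word-of-mouth social learning by Bayesian agents on a directed acyclic network. Some agents measure a scalar state, all agents pass noisy posterior means downstream, and the last agent publishes the prior for the next round. For a Gaussian chain of $m$ Kalman filters, Krishnamurthy and Rojas showed that the public variance decays as $k^{-1/(2^m-1)}$. We prove this law, with its exact constant, on every acyclic network and for non-Gaussian priors and noises, where the filters are nonlinear and infinite dimensional. The number $m$ becomes the length of a shortest path, and the constant is a polynomial in the Fisher informations of the noises on the shortest paths. We also show that the public belief becomes Gaussian, and we give polynomial error bounds. General networks require a tail condition on the prior. For chains with log-concave noise, a moment of order greater than two suffices for the almost sure statements.

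## I. Introduction and Problem Formulation

In social learning, agents infer an unknown state from the behavior of other agents who are trying to infer it too [1]–[3]. An agent with a precise prior reacts little to new evidence, so its behavior reveals little. Vives [4], [5] showed that when Gaussian estimates are observed in Gaussian noise, this feedback reduces the public precision after $k$ rounds from order $k$ to order $k^{1/3}$.

Krishnamurthy and Rojas [6] considered a chain of $m$ Kalman filters. They found the rate $k^{1/(2^m-1)}$ and its constant. A version with a moving state is studied in [7]. Da Col and Rojas [8] obtained upper and lower bounds of matching order for *linear* agents on *trees*, allowing vector states. They showed that a shortest path sets the exponent, and left open general graphs, in which the relayed noises are correlated. All of these analyses rest on a deterministic recursion for the variance.

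This paper treats agents that apply Bayes' rule exactly, on any acyclic network. Outside the Gaussian case the variance is random and obeys no closed recursion, because the law of each message depends on the whole public belief. We nevertheless obtain exact asymptotics. They contain the rate and constant of [6], and they settle the question of [8] for a scalar state and relayed estimates on acyclic graphs. They also give a Bernstein–von Mises theorem for the public belief; see [9] for such theorems under other adaptive sampling schemes.

### A. Problem Formulation

Take a directed graph on $\{0,1,\dots,r\}$ without parallel edges, in which every edge $(i,j)$ has $i<j$ and every vertex lies on a path from $0$ to $r$. As in [8], vertex $0$ stands for the state $\theta\in\mathbb R$ and the other vertices are agents. Edges leaving $0$ are *sensor edges*, and the rest are *relay edges*.

In round $k$, edge $e=(i,j)$ carries the message $y_k^e=\mu_k^{(i)}+w_k^e$, where $\mu_k^{(0)}=\theta$. The noises $w_k^e$ have densities $g_e$ and are independent of each other and of $\theta$. Agent $j$ receives the vector $Y_k^{(j)}$ of messages on its incoming edges and computes
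$$\mu_k^{(j)}=\mathbb E[\theta\mid\mathcal F_{k-1},Y_k^{(j)}],\qquad \mathcal F_k=\sigma(Y_1^{(r)},\dots,Y_k^{(r)}).$$
The *public belief* $\pi_k$ is the density of $\theta$ given $\mathcal F_k$. Its mean is $\mu_k$, its variance is $v_k$, and its Fisher information is $\mathcal J_k=\int(\pi_k')^2/\pi_k$. We write $\mathbb E_k$ for expectation given $\mathcal F_k$. The standing assumptions are:

- **(A1)** The prior $\pi_0$ is an absolutely continuous function, and $v_0,\mathcal J_0<\infty$.
- **(A2)** Each $g_e$ is positive, has finite variance $\lambda_e$, and has a Lipschitz score $\psi_e=-g_e'/g_e$. Its Fisher information is $J_e=\int\psi_e^2g_e$.
- **(A3)** On sensor edges, $g_e$ is log-concave.

Gaussian and logistic noise are allowed on any edge. Relay noise may also be heavy tailed or multimodal, for example Student noise with finite variance or a finite mixture of Gaussians with a common variance.

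Let the *depth* $d_j$ be the length of a shortest path from $0$ to $j$. Let $\mathcal P_j$ be the set of parents of $j$ with depth $d_j-1$. Assume $m:=d_r\ge2$, and define
$$A_0=1,\qquad A_j=\sum_{i\in\mathcal P_j}J_{ij}A_i^2,\qquad A=A_r,\qquad N=2^m-1,\qquad \rho_k=(NAk)^{1/N}.\tag{1}$$
Our main result, Theorem 1, states that $\pi_k$ is asymptotically Gaussian with precision $\rho_k$. Theorem 2 removes its tail condition for chains.

## II. Analysis

We begin with two informal examples that explain (1). They are not used in the proofs.

### Two agents

Suppose that the public belief is concentrated, with variance $v$. Expanding Bayes' rule shows that Agent 1 moves away from the public mean by about $v\psi_{01}$. This displacement has mean square $J_{01}v^2$. Agent 2 faces the same problem, with the displacement in place of the state, so its own displacement has mean square about $J_{12}(J_{01}v^2)^2=Av^4$. This is the expected decrease in the public variance. Solving $dv/dk=-Av^4$ gives $1/v\approx(3Ak)^{1/3}$.

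### Four agents

Now let Agent 1 report to Agents 2 and 3, who both report to Agent 4. The two messages reaching Agent 4 share the sensor noise. However, the displacements are small compared with the noise on the last two edges, so the messages are nearly independent and their contributions add. This suggests $1/v\approx(7Ak)^{1/7}$ with $A=J_{01}^4(J_{24}J_{12}^2+J_{34}J_{13}^2)$.

### General networks

These calculations fail if a little mass far from the mean carries much of the variance. A proof must rule this out for the beliefs that the network itself produces.

**Theorem 1.** *Assume (A1)–(A3) and one of the following:*

*(a) $\mathbb Ee^{c\theta^2}<\infty$ for every $c$, as holds for a bounded state;*

*(b) the sensor scores are bounded and $\mathbb Ee^{c|\theta|}<\infty$ for every $c$, as holds for a Gaussian state with logistic sensors;*

*(c) the prior and all noises are Gaussian.*

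*Then, almost surely,*
$$\rho_kv_k=1+O(\rho_k^{-1/10}),\qquad \mathrm{KL}\big(\pi_k\,\|\,\mathcal N(\mu_k,1/\rho_k)\big)=O(\rho_k^{-1/5}).\tag{2}$$
*Moreover,*
$$\rho_k\,\mathbb E(\theta-\mu_k)^2=1+O(\rho_k^{-1/10}).\tag{3}$$

**Remark 1.** For a chain, $A=\prod_{i=1}^mJ_{i-1,i}^{\,2^{m-i}}$. Gaussian noise has $J_e=1/\lambda_e$, which gives the limit in [6, Theorem 1].

**Remark 2.** Agents that use best linear estimates have the same second moments as in the Gaussian model. By case (c), their error on any acyclic network satisfies (3) with $J_e$ replaced by $1/\lambda_e$. Now $J_e\ge1/\lambda_e$, with equality only for Gaussian noise. Exact Bayesian inference therefore leaves the exponent unchanged, and strictly improves the constant precisely when some edge on a shortest path to $r$ is non-Gaussian.

*Proof.* Throughout, $c,C>0$ are deterministic constants and $k$ exceeds a deterministic threshold. We write $X\lesssim Y$ if $X\le k^{o(1)}Y$ with a deterministic $o(1)$. A quantity is *negligible*, written $\mathrm{negl}$, if it is bounded by a deterministic sequence that is $O(k^{-b})$ for every $b$.

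*Step 1: Regular rounds.* Let $\gamma=1$ if the sensor scores are bounded, and $\gamma=2$ otherwise. Fix deterministic radii $R_k\ge1$ with $R_k^\gamma=o(\log k)$, and a negligible sequence $\varepsilon_k$. Call round $k$ *regular* if
$$\tau_k:=\mathbb E_{k-1}\big[(\theta-\mu_{k-1})^2;\ |\theta-\mu_{k-1}|>R_k\big]\le\varepsilon_k .$$
We claim that these sequences can be chosen so that
$$\sum_k\mathbb P(\text{round }k\text{ is not regular})<\infty.\tag{4}$$

In cases (a) and (b), Jensen's inequality bounds $\mathbb E\exp(c|\theta-\mu_{k-1}|^\gamma)$ uniformly in $k$, for each $c$. Hence $\mathbb E\tau_k$ is negligible when $R_k^\gamma=b\log k$, for any fixed $b>0$. By a diagonal argument this remains true if $b$ tends to zero slowly enough. In case (c), $\theta-\mu_{k-1}$ is Gaussian with variance $O(k^{-1/N})$ by Theorem 3 of Appendix 1, so $\mathbb E\tau_k$ is negligible with $R_k=1$. In all cases, take $\varepsilon_k=(\mathbb E\tau_k)^{1/2}+e^{-k}$ and apply Markov's inequality.

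*Step 2: A Lyapunov function.* As in information-theoretic proofs of the central limit theorem [10], we measure normality by relative Fisher information:
$$D_k=\int\Big(\frac{\pi_k'(x)}{\pi_k(x)}+\rho_k(x-\mu_k)\Big)^2\pi_k(x)\,dx=\mathcal J_k+\rho_k^2v_k-2\rho_k\ge0.$$

Let $I_k(x)$ be the Fisher information in $Y_k^{(r)}$ at $\theta=x$, given $\mathcal F_{k-1}$. Put
$$\mathcal I_k=\mathbb E_{k-1}I_k(\theta),\qquad q_k=\mathbb E_{k-1}(\mu_k-\mu_{k-1})^2.$$
The score of $Y_k^{(r)}$ is a conditional expectation of $S=\sum_{e\text{ sensor}}\psi_e(w_k^e)$, so $I_k(x)\le C$. By Bayes' rule, this score is the increment of $(\log\pi_k)'(\theta)$. It has mean zero given $\theta$ and $\mathcal F_{k-1}$. Consequently,
$$\mathbb E_{k-1}\mathcal J_k=\mathcal J_{k-1}+\mathcal I_k,\qquad \mathbb E_{k-1}v_k=v_{k-1}-q_k.\tag{5}$$
The first identity is the one underlying the van Trees inequality [11], and the second is the law of total variance.

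Abbreviate $\rho=\rho_k$, $v=v_{k-1}$, $z=\rho v$, and $\Delta=\rho_k-\rho_{k-1}=A\rho^{1-N}(1+O(1/k))$. Then
$$\mathbb E_{k-1}D_k-D_{k-1}\le B_k:=\mathcal I_k-\rho^2q_k+2\Delta(z-1).\tag{6}$$

*Step 3: The drift.* Define
$$\zeta_k=\mathbb E_{k-1}\big[|\theta-\mu_{k-1}|^{5/2};\ |\theta-\mu_{k-1}|\le R_k\big],\qquad \sigma=\max(v,1/\rho),\qquad \kappa=\zeta_k/\sigma+\sigma^{1/2}.$$
Note that $\zeta_k\lesssim v$. Theorem 3 gives $q_k\ge c\min(v,v^{N+1})$ in every round. In a regular round with $v\le\rho^{-1/N}$, Theorem 4 of Appendix 2 gives
$$Av^{N+1}-q_k\lesssim\sigma^{N+1}\kappa,\qquad \mathcal I_k-Av^{N-1}\lesssim\sigma^{N-1}\kappa.\tag{7}$$

If $v>\rho^{-1/N}$, then $\rho^2q_k\ge c\rho^{1-1/N}\max(1,v)$. The other terms of $B_k$ are at most $C\max(1,v)$, so $B_k\le0$. If $v\le\rho^{-1/N}$ and the round is not regular, we use $B_k\le C$. For the remaining rounds, put $a=1/(100N)$ and distinguish three cases.

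- If $z>\rho^a$, then $\mathcal I_k+2\Delta z\lesssim v^{N-1}$, while $\rho^2q_k\ge c\rho^{2a}v^{N-1}$. Hence $B_k\le0$.
- If $z<\rho^{-a}$, then $\sigma=1/\rho$ and $\kappa\lesssim\rho^{-a}$. Hence $\mathcal I_k=o(\Delta)$ and $B_k\le0$.
- Let $G_k\in\mathcal F_{k-1}$ be the event that the round is regular and $\rho^{-a}\le z\le\rho^a$. Here the main terms of (6) and (7) add up to
$$A\rho^{1-N}(z^{N-1}-z^{N+1}+2z-2)=A\rho^{1-N}(1-z)(z^{N-1}+z^N-2)\le0.$$

On $G_k$ we have $\sigma\le\rho^{a-1}$ and $\kappa\le\rho\zeta_k+\rho^{-1/4}$, which bounds the error terms. Altogether,
$$B_k\le\xi_k+C\,\mathbf 1\{\text{round }k\text{ is not regular}\},\qquad \xi_k=\mathbf 1_{G_k}\,\rho^{1-N+2Na}(\rho\zeta_k+\rho^{-1/4}).\tag{8}$$

*Step 4: The moment $\zeta_k$ is small on average.* Let $f(x)=x|x|^{1/2}$ and $F=f(\theta-\mu_l)$, with $l$ large. By Theorem 3,
$$\|F\|_{4/3}=(\mathbb Ev_l)^{3/4}\le C\rho_l^{-3/4}.$$
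Using the variables $\chi_k$ of Theorem 4, set
$$T=\sum_{l<k\le2l}\mathbf 1_{G_k}(\chi_k-\mathbb E_{k-1}\chi_k).$$
This is a sum of bounded martingale differences, so $\|T\|_4\le C\sqrt l$. Theorem 4(ii) and Hölder's inequality give
$$c\,\rho_l^{-(N-1)/2-Na}\sum_{l<k\le2l}\mathbb E[\mathbf 1_{G_k}\zeta_k]-\mathrm{negl}\le\mathbb E[FT]\le C\sqrt l\,\rho_l^{-3/4}.$$
Since $l$ is proportional to $\rho_l^N$, the sum on the left is at most $Cl\rho_l^{-5/4+Na}$. Therefore
$$\sum_{l<k\le2l}\mathbb E\xi_k\le C\rho_l^{3/4+3Na}=C\rho_l^{0.78}.\tag{9}$$

*Step 5: Conclusion.* Summing (9) over dyadic blocks shows that $\sum_k\xi_k\rho_k^{-4/5}<\infty$ almost surely. By (4), almost surely only finitely many rounds are not regular.

The Robbins–Siegmund theorem [12] states that a nonnegative adapted sequence with $\mathbb E_{k-1}X_k\le X_{k-1}+\eta_k$, where $\eta_k\ge0$ is predictable, converges almost surely on $\{\sum\eta_k<\infty\}$. Applying it to $X_k=D_k\rho_k^{-4/5}$ gives $D_k=O(\rho_k^{4/5})$ almost surely. Taking expectations in (6) and (8) gives $\mathbb ED_k=O(\rho_k^{4/5})$.

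The Cramér–Rao inequality $\mathcal J_kv_k\ge1$ implies
$$D_k/\rho_k\ge\rho_kv_k+(\rho_kv_k)^{-1}-2=(\rho_kv_k-1)^2/(\rho_kv_k).$$
This proves the first part of (2). It also proves (3), by Jensen's inequality, since the middle expression is convex in $v_k$. Finally, the Gaussian logarithmic Sobolev inequality [13] states that $\mathrm{KL}(\pi_k\|\mathcal N(\mu_k,1/\rho_k))\le D_k/(2\rho_k)$. ∎

## III. Removing the Tail Condition for Chains

Conditions (a)–(c) were used only to show that rounds are regular. On a chain, monotonicity can do this instead.

**Theorem 2.** *Let the network be the chain $0\to1\to\dots\to m$. Assume (A1) and (A2), that every $g_e$ is log-concave, and that $\mathbb E|\theta|^p<\infty$ for some $p>2$. Then (2) holds almost surely.*

*Proof.* Take $R_k=1$ and $\varepsilon_k=\exp(-k^{1/(10N)})$. By Steps 2–5 above, it suffices to show that almost surely all but finitely many rounds are regular.

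Keep the agents' rules fixed, and let $\mathbb P_x$ be the law of the messages when $\theta=x$. In round $i$, let $p_x$ be the density of the last message given the past. Define the predictable quantities
$$H_i^2(x,x')=\int(\sqrt{p_x}-\sqrt{p_{x'}})^2,\qquad \mathcal H_k=\sum_{i\le k}H_i^2.$$
Let $Z_k(x,x')=d\mathbb P_{x'}/d\mathbb P_x$ on $\mathcal F_k$. Since $\int\sqrt{p_xp_{x'}}=1-H_i^2/2$, the process
$$\sqrt{Z_k}\Big/\prod_{i\le k}(1-H_i^2/2)\tag{10}$$
is a $\mathbb P_x$-martingale of mean one. This is the standard Hellinger process construction [14].

*Step 1: Comparing two scales.* Let $h=k^{-1/(4N)}$ and $\delta=\sqrt h$. We show that in every round, for every history,
$$H_i^2(x,x+h)\le Ch\,H_i^2(x,x')+\mathrm{negl}\qquad\text{whenever }|x'-x|\ge\delta.\tag{11}$$

A log-concave location family has monotone likelihood ratio. This property makes posterior means nondecreasing in the observation, and it is preserved under composition of kernels [15]. By induction along the chain, every agent's rule is nondecreasing and $(p_x)$ has monotone likelihood ratio.

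It follows that $H_i(x,x')$ increases as $x'$ moves away from $x$. Indeed, let $u$ lie between $x$ and $x'$. Then $\sqrt{p_x/p_u}$ and $\sqrt{p_{x'}/p_u}$ are monotone in opposite directions, so they are negatively correlated under $p_u$. This gives $\int\sqrt{p_xp_{x'}}\le\int\sqrt{p_xp_u}$. We may therefore take $x'=x\pm\delta$.

Let $g$ and $\psi$ belong to the sensor edge, and let $|u-u'|\le2\delta$. By (14) in Appendix 2, $g(s-u)\le2g(s-u')$ unless $|\psi(s-u)|>1/(4\delta)$. By (15), both the supremum and the integral of $g(s-u)$ over this exceptional set are negligible.

The function $\phi=(p_{x+h}-p_x)/(p_{x+h}+p_x)$ is nondecreasing and bounded by one. Hence
$$G(u):=\int\phi\,p_u=\int\Gamma(s)g(s-u)\,ds,$$
where $\Gamma$ is nondecreasing and $|\Gamma|\le1$. Thus $G'(u)=\int g(s-u)\,d\Gamma(s)$. For $|u-u'|\le2\delta$ we obtain
$$G'(u)\le2G'(u')+\mathrm{negl},\qquad \int\phi^2p_u\le2\int\phi^2p_{u'}+\mathrm{negl}.$$
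Put $W=G(x+h)-G(x)=\int\phi^2(p_x+p_{x+h})$, so that $W\ge H_i^2(x,x+h)$. The last two inequalities and Cauchy–Schwarz give
$$W\le\frac{2h}{\delta}|G(x')-G(x)|+\mathrm{negl}\le2\sqrt h\,H_i(x,x')\,(6W+\mathrm{negl})^{1/2}+\mathrm{negl}.$$
This proves (11).

*Step 2: Information accumulates.* Let $\Omega_x=\{\mathcal H_k(x,x+h)\le\sqrt h\}$. The last $i\le k$ with $\mathcal H_i(x,x+h)\le\sqrt h$ is a stopping time, by predictability. By (10), the laws $\mathbb P_x$ and $\mathbb P_{x+h}$ stopped at this time have Hellinger affinity at least $1-\sqrt h/2$. Their total variation distance is therefore at most $h^{1/4}$. The stopping time equals $k$ on $\Omega_x$, so
$$\mathbb P_x(\Omega_x)\le\mathbb P_x(|\mu_k-x|\ge h/2)+\mathbb P_{x+h}(|\mu_k-x-h|\ge h/2)+h^{1/4}.$$
Integrate against $\pi_0$, using $\|\pi_0-\pi_0(\cdot-h)\|_1\le h\sqrt{\mathcal J_0}$ and Theorem 3:
$$\mathbb P(\Omega_\theta)\le8h^{-2}\,\mathbb Ev_k+h\sqrt{\mathcal J_0}+h^{1/4}=O(h^{1/4}).$$
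Outside $\Omega_\theta$, (11) gives $\mathcal H_k(\theta,x)\ge ch^{-1/2}$ for all $|x-\theta|\ge\delta$. Apply Borel–Cantelli along powers of two, and use that $\mathcal H_k$ increases with $k$. Almost surely, for all large $k$,
$$\inf_{|x-\theta|\ge1/2}\mathcal H_k(\theta,x)\ge k^{1/(9N)}.\tag{12}$$

*Step 3: The tails vanish.* Since $v_0<\infty$, Cauchy–Schwarz gives $\int\sqrt{\pi_0}<\infty$. Given $\theta$, the process
$$M_k=\int\sqrt{Z_k(\theta,x)\pi_0(x)}\;e^{\mathcal H_k(\theta,x)/2}\,dx$$
is a nonnegative supermartingale by (10), so it is almost surely bounded.

By (5), $\mathbb E\mathcal J_k=O(k)$. Hence, almost surely, $\sup\pi_k\le\int|\pi_k'|\le\sqrt{\mathcal J_k}\le k^2$ for large $k$. Bayes' rule reads $\pi_k(x)=\pi_k(\theta)Z_k(\theta,x)\pi_0(x)/\pi_0(\theta)$, so
$$\pi_k(x)\le k\sqrt{\pi_k(x)}\le k^2\sqrt{Z_k(\theta,x)\pi_0(x)/\pi_0(\theta)}.$$
By (12), the $\pi_k$-mass of $\{|x-\theta|\ge1/2\}$ is $O\big(k^2\exp(-k^{1/(9N)}/2)\big)$. Martingale convergence and Theorem 3 give $\mu_k\to\theta$ and $\sup_k\mathbb E_k|\theta|^p<\infty$ almost surely. Hölder's inequality now gives $\tau_k\le\varepsilon_k$ for all large $k$. ∎

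**Remark 3.** The error exponents in (2) and (3) have not been optimized. We do not know whether Theorem 2 holds on all acyclic networks, where an estimate need not be monotone in each incoming message. Vector states, covered for linear agents in [8], are not treated here.

## Appendix 1: A Finite-Time Bound

The following bound uses only finite variances. It also shows that, on a chain, the Gaussian model is the least favorable one at every time $k$.

**Theorem 3.** *Let $e_1,\dots,e_m$ be a shortest path from $0$ to $r$. Put $\phi_e(x)=x^2/(x+\lambda_e)$ and $\Phi=\phi_{e_m}\circ\dots\circ\phi_{e_1}$. Define $\bar v_0=v_0$ and $\bar v_k=\bar v_{k-1}-\Phi(\bar v_{k-1})$. Then*
$$q_k\ge\Phi(v_{k-1})\ge c\min(v_{k-1},v_{k-1}^{N+1}),\qquad \mathbb Ev_k\le\bar v_k\le Ck^{-1/N}.\tag{13}$$
*For a Gaussian chain, $v_k=\bar v_k$.*

*Proof.* Condition on $\mathcal F_{k-1}$, and let $s_j$ be the variance of $\mu_k^{(j)}$. For $e=(i,j)$, we have $\mathrm{Cov}(\theta,y_k^e)=s_i$ and $\mathrm{Var}(y_k^e)=s_i+\lambda_e$. Agent $j$ does at least as well as linear regression on $y_k^e$, so $s_j\ge\phi_e(s_i)$, with equality in a Gaussian chain. Since $s_0=v_{k-1}$, $s_r=q_k$ and $\phi_e(x)\ge c\min(x,x^2)$, the bounds on $q_k$ follow.

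Each $\phi_e$ is convex with slope in $[0,1)$, and hence so is $\Phi$. Thus $x-\Phi(x)$ is concave and increasing. The law of total variance, Jensen's inequality and induction give $\mathbb Ev_k\le\bar v_k$. Finally, $\bar v_k\le\bar v_{k-1}(1-c\bar v_{k-1}^N)$, so $\bar v_k^{-N}\ge\bar v_{k-1}^{-N}+cN$. ∎

## Appendix 2: Asymptotic Behavior of One Round

We use the notation of Steps 1–4 in the proof of Theorem 1.

**Theorem 4.** *Assume (A2) and (A3). Suppose that round $k$ is regular and $v\le\rho^{-1/N}$.*

*(i) The estimates (7) hold.*

*(ii) There is an $\mathcal F_k$-measurable $\chi_k$ with $|\chi_k|\le1$ such that, on $G_k$, for every $b\in\mathbb R$ and $F=f(\theta-b)$,*
$$\mathrm{Cov}(F,\chi_k\mid\mathcal F_{k-1})\ge\rho^{-(N-1)/2-Na}\,\zeta_k-\mathrm{negl}\cdot\big(1+\mathbb E_{k-1}|F|^{4/3}\big).$$

*Proof.* Condition on $\mathcal F_{k-1}$ and drop the time index. Subtract $\mu_{k-1}$ from the state, the estimates and the messages, and call the results $x$, $u_j$ and $y_e$. The belief $\pi$ then has mean zero and variance $v$, and $u_j$ is a fixed function of $Y_j$. Unless stated otherwise, estimates are uniform over $|x|\le R=R_k$.

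*Step 1: The noise.* Fix an edge, let $K$ be a Lipschitz constant of its score, and put $\ell(u,y)=g(y-u)/g(y)$. Since $\log\ell(u,y)=\int_0^u\psi(y-s)\,ds$,
$$|\log\ell(u,y)-u\psi(y)|\le Ku^2/2.\tag{14}$$
Integrating the resulting lower bound for $g(y-u)$ over $y$, or over $u$, gives
$$\int e^{u\psi}g\le e^{Ku^2/2},\qquad g(y)\le Ce^{-\psi(y)^2/(2K)}.\tag{15}$$
So under $g$ the score has mean zero and all moments, and $\|\ell(u,\cdot)\|_p\le e^{C_pu^2}$. If $\psi$ is bounded, then also $|\log\ell|\le C|u|$.

Using $\partial_u\ell=\psi(y-u)\ell$, we obtain in every $L^p(g)$ with $p<\infty$,
$$\|\partial_u\ell-\psi\|_p\lesssim|u|,\qquad\|\ell-1\|_p\lesssim|u|,\qquad\|\ell-1-u\psi\|_p\lesssim u^2.\tag{16}$$
This holds for $|u|\le1$ on every edge. On sensor edges it holds for $|u|\le R$, because $R^\gamma=o(\log k)$.

*Step 2: A reference measure.* Let $Q$ be the law under which the messages are independent with densities $g_e$. Norms now refer to $Q$. Write $\tilde O(s)$ for a variable whose $L^p$ norm is $\lesssim s$ for every $p<\infty$. Such bounds multiply, by Hölder's inequality. Since $\sigma\le\rho^{-1/N}$, Markov's inequality shows that a variable of size $\tilde O(\sigma^b)$, with $b>0$, exceeds $1/4$ in modulus only with negligible probability.

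Let $\bar u_i$ be $u_i$ clipped to $[-1,1]$ for $i\ge1$, and let $\bar u_0=x$. In the *clipped network*, agents use the same functions $u_i$ but transmit $\bar u_i$. Given $x$, its messages have $Q$-density
$$\prod_e(1+X_e),\qquad X_e=\ell_e(\bar u_i,y_e)-1\quad\text{for }e=(i,j).$$
Let $L_j(x)$ and $\bar L_j(x)$ be the $Q$-densities of $Y_j$ in the original and clipped networks.

Define a positive measure $\nu$ on $[-R,R]$ by
$$\int\phi\,d\nu=\int_{|x|\le R}x\int_0^x\phi(s)\,ds\;\pi(dx).$$
This is a truncated, unnormalized zero-bias transform of $\pi$ [16]. Its mass is $v-\mathrm{negl}$, and $\int|x|\,d\nu\lesssim\zeta$.

Put $n_j=2^{d_j-1}$, abbreviate $\psi_e=\psi_e(y_e)$, and define recursively
$$V_j(x)=\begin{cases}\partial_u\ell_{0j}(x,y_{0j}),&d_j=1,\\[2pt] \sum_{i\in\mathcal P_j}\beta_i(x)\psi_{ij},&d_j\ge2,\end{cases}\qquad U_j=\int V_j\,d\nu,\qquad\beta_j(x)=\mathbb E_Q[U_jV_j(x)].$$
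Induction gives $V_j=\tilde O(\sigma^{n_j-1})$, $U_j=\tilde O(\sigma^{n_j})$ and $|\beta_j|\lesssim\sigma^{2n_j-1}$.

*Step 3: Only shortest paths matter.* We prove by induction on $j\ge1$ that
$$\partial_x\bar L_j(x)=V_j(x)+\tilde O(\sigma^{n_j-1/2}),\qquad \bar u_j=U_j+\tilde O(\sigma^{n_j+1/2}).\tag{17}$$
Assume (17) for all agents before $j$. For a relay edge $e$ leaving such an agent $i$, the variables $y_e$ and $\bar u_i$ are independent under $Q$. Thus (16) gives
$$X_e=U_i\psi_e+\tilde O(\sigma^{n_i+1/2})=\tilde O(\sigma^{n_i}).\tag{18}$$
For a sensor edge, $X_e=\tilde O(|x|)=\tilde O(1)$.

As in a high-temperature expansion, multiply out the density:
$$\bar L_j(x)=\sum_{E}\mathbb E_Q\Big[\prod_{e\in E}X_e\,\Big|\,Y_j\Big].\tag{19}$$
Here $E$ ranges over sets of edges with heads at most $j$. Differentiating in $x$ replaces one sensor factor $X_{e_1}$ by $\partial_u\ell_{e_1}$, summed over the choice of $e_1\in E$.

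Suppose that some $e\in E$ has head $i\ne j$ and that no edge of $E$ leaves $i$. Then $y_e$ occurs in only one factor, which has mean zero in $y_e$. The term therefore vanishes, both before and after differentiation.

So each surviving term of the derivative contains a path from $0$ to $j$ that starts with $e_1$. Depth increases by at most one along an edge, so the interior vertices of this path include every depth $1,\dots,d_j-1$. By (18), one outgoing path edge for each of these depths contributes in total
$$\tilde O(\sigma^{1+2+\dots+2^{d_j-2}})=\tilde O(\sigma^{n_j-1}).$$
Any further relay edge in $E$ makes the term $\tilde O(\sigma^{n_j})$.

If there is no further relay edge, the path is a shortest one. There is then no further sensor edge either. Its head would have to lie on the path, whose only vertex of depth one is the head of $e_1$. So $E$ is exactly a shortest path $0,i_1,\dots,i_d=j$, with edges $e_1,\dots,e_d$.

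For $d=1$, its term is $V_j(x)$. For $d\ge2$, substitute (18) and use that $Y_{i_1},\dots,Y_{i_d}$ are independent under $Q$. Up to $\tilde O(\sigma^{n_j-1/2})$, the term equals
$$\beta_{i_1}(x)\Big(\prod_{s=2}^{d-1}\mathbb E_Q[\psi_{e_s}U_{i_s}]\Big)\psi_{e_d}.$$
By the recursion defining $V_j$, these expressions sum to $V_j(x)$. This proves the first half of (17).

Next, drive the original and clipped networks with the same noises. They produce the same $Y_j$ unless an agent before $j$ is clipped. This event has negligible $Q$-probability. The density of the clipped network is $\tilde O(1)$, so the event is negligible there too. In both networks, the derivative in $x$ of the mean of a bounded function $\phi(Y_j)$ is the mean of $S\phi(Y_j)$. Cauchy–Schwarz therefore gives
$$\|L_j(x)-\bar L_j(x)\|_1+\|\partial_xL_j(x)-\partial_x\bar L_j(x)\|_1=\mathrm{negl}.\tag{20}$$

Bayes' rule reads $u_j=\int xL_j\,d\pi\big/\int L_j\,d\pi$. We have $\|L_j(x)\|_1=1$ for every real $x$, and $\pi$ has mean zero. By regularity and (20), up to errors negligible in $L^1$, the numerator and denominator are respectively
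$$\mathsf N_j=\int\partial_x\bar L_j\,d\nu,\qquad 1+\mathsf M_j=1+\int_{|x|\le R}(\bar L_j-1)\,d\pi.$$
The first half of (17) gives $\mathsf N_j=U_j+\tilde O(\sigma^{n_j+1/2})$. By (19), $\bar L_j-1=\tilde O(|x|+\sigma)$, so $\mathsf M_j=\tilde O(\sigma^{1/2})$.

Outside a set of negligible $Q$-measure, the two errors are pointwise negligible and $|\mathsf N_j|,|\mathsf M_j|\le1/4$. There $\bar u_j=u_j$ and $|u_j-\mathsf N_j|\le2|\mathsf N_j\mathsf M_j|+\mathrm{negl}$. On the exceptional set, use $|\bar u_j|\le1$ and Hölder's inequality. This completes the proof of (17).

*Step 4: Proof of (i).* Note that $2n_r=N+1$. By (17),
$$q=\mathbb E_Q\Big[u_r^2\int L_r\,d\pi\Big]\ge\mathbb E_Q[\bar u_r^2(1+\mathsf M_r)]-\mathrm{negl}=\|U_r\|_2^2+\tilde O(\sigma^{N+3/2}).\tag{21}$$

Now consider $I(x)=\mathbb E_Q[(\partial_xL_r)^2/L_r]$. Every surviving nonempty term of (19) for $j=r$ contains an edge into $r$, which is a relay edge because $m\ge2$. Hence $\bar L_r=1+\tilde O(\sigma)$. By (20), outside a set of negligible $Q$-measure, $L_r\ge1-\sigma^{1/2}$ and $\partial_xL_r=\partial_x\bar L_r+\mathrm{negl}$.

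The exceptional set also has negligible probability given $x$, by (20) and Cauchy–Schwarz. Its contribution to $I(x)$ is negligible, because the score has fourth moment at most $\mathbb ES^4$. Thus
$$I(x)\le\|V_r(x)\|_2^2+\tilde O(\sigma^{N-1/2}).\tag{22}$$

Put $\Psi_j=\sum_{i\in\mathcal P_j}A_i\psi_{ij}$, so that $\|\Psi_j\|_2^2=A_j$ by (1). Note that $\kappa\lesssim1$. We claim that
$$\begin{aligned}
V_j(x)&=v^{n_j-1}\Psi_j+\tilde O\big(\sigma^{n_j-1}(|x|+\kappa)\big),\\
U_j&=v^{n_j}\Psi_j+\tilde O(\sigma^{n_j}\kappa),\\
\beta_j(x)&=A_jv^{2n_j-1}+\tilde O\big(\sigma^{2n_j-1}(|x|+\kappa)\big).
\end{aligned}$$
At depth one, the first line follows from (16). At any depth, integrating the first line against $\nu$ gives the second, and the two together give the third. The third gives the first line at the next depth.

Insert these estimates in (21) and (22). Integrate (22) against $\pi$, using $\int|x|\,d\pi\le\sigma^{1/2}$ and the bound $I(x)\le C$ for $|x|>R$. This yields (7).

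*Step 5: Proof of (ii).* We first show that on $G_k$,
$$\beta_j(u)\gtrsim v^{2n_j-1}\qquad\text{for all }|u|\le R.\tag{23}$$
At depth one, $U_j(s)=\int_{|x|\le R}x(\ell(x,s)-1)\,\pi(dx)$. Integration by parts gives
$$\beta_j(u)=\int U_j'(s)g(s-u)\,ds=\int_{|x|\le R}\int x\big(\psi(s)-\psi(s-x)\big)\ell(x,s)\ell(u,s)g(s)\,ds\,\pi(dx).$$
By (A3), $\psi$ is nondecreasing, so the integrand is nonnegative.

Choose $s_0>1$ with $\psi(s_0-1)>\psi(1-s_0)$. For $|s|\le s_0$, Step 1 gives $\ell(x,s)\ell(u,s)g(s)\gtrsim1$. Cancelling the overlap of the two ranges of integration when $|x|\le1$, and using monotonicity when $|x|>1$, gives
$$\int_{-s_0}^{s_0}x\big(\psi(s)-\psi(s-x)\big)\,ds\ge c\min(x^2,|x|)\ge cx^2/R.$$
This proves (23) at depth one. For greater depths it follows by induction from
$$\beta_j(u)=\sum_{i\in\mathcal P_j}J_{ij}\,\beta_i(u)\int\beta_i\,d\nu.$$

Fix $i\in\mathcal P_r$. Put $\chi=\operatorname{sign}\psi_{ir}$ and $\omega(x)=\mathbb E_Q[\chi\bar L_r(x)]$. By (17) and (23),
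$$\omega'(x)=\beta_i(x)\|\psi_{ir}\|_1+\tilde O(\sigma^{N/2})\gtrsim v^{(N-1)/2}.$$
The error term is absorbed because $v\ge\sigma\rho^{-a}$ and $\sigma\le\rho^{a-1}$ on $G_k$.

By regularity, (20) and Hölder's inequality, $\mathrm{Cov}(F,\chi)$ differs by at most $\mathrm{negl}\cdot(1+\int|F|^{4/3}d\pi)$ from
$$\frac12\iint_{[-R,R]^2}\big(F(x)-F(x')\big)\big(\omega(x)-\omega(x')\big)\,\pi(dx)\,\pi(dx').$$
Every translate $F$ of $f$ satisfies $F(x)-F(x')\ge2^{-1/2}(x-x')^{3/2}$ for $x\ge x'$. So the last display is
$$\gtrsim v^{(N-1)/2}\iint_{[-R,R]^2}|x-x'|^{5/2}\,\pi(dx)\,\pi(dx').$$
The restriction of $\pi$ to $[-R,R]$ has mass $1-\mathrm{negl}$ and negligible mean. By Jensen's inequality in $x'$, the double integral is at least $c\zeta-\mathrm{negl}$. Since $v\ge\rho^{-1-a}$ on $G_k$, part (ii) follows. ∎

## References

[1] A. V. Banerjee, "A simple model of herd behavior," *Quarterly Journal of Economics*, 107, 1992.

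[2] S. Bikhchandani, D. Hirshleifer and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *Journal of Political Economy*, 100, 1992.

[3] C. Chamley, *Rational Herds: Economic Models of Social Learning*, Cambridge University Press, 2004.

[4] X. Vives, "How fast do rational agents learn?" *Review of Economic Studies*, 60, 1993.

[5] X. Vives, "Learning from others: A welfare analysis," *Games and Economic Behavior*, 20, 1997.

[6] V. Krishnamurthy and C. R. Rojas, "Slow convergence of interacting Kalman filters in word-of-mouth social learning," Allerton Conference, 2024; arXiv:2410.08447.

[7] A. Da Col, C. R. Rojas and V. Krishnamurthy, "On word-of-mouth and private-prior sequential social learning," arXiv:2504.02913, 2025.

[8] A. Da Col and C. R. Rojas, "Do hierarchical networks actually learn? Insights from word-of-mouth estimation," arXiv:2611.20806, 2026.

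[9] K. Du, Y. Nair and L. Janson, "Bernstein–von Mises for adaptively collected data," arXiv:2511.06639, 2025.

[10] O. Johnson and A. Barron, "Fisher information inequalities and the central limit theorem," *Probability Theory and Related Fields*, 129, 2004.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1, 1995.

[12] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

[13] L. Gross, "Logarithmic Sobolev inequalities," *American Journal of Mathematics*, 97, 1975.

[14] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed., Springer, 2003.

[15] S. Karlin, *Total Positivity*, Stanford University Press, 1968.

[16] L. Goldstein and G. Reinert, "Stein's method and the zero bias transformation with application to simple random sampling," *Annals of Applied Probability*, 7, 1997.
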